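\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\mitppl}{\textup{\textsf{MITPPL}}}
\newcommand{\Pn}{\mathbf{Pn}}
\newcommand{\nx}{\mathbf{X}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}\ }

\begin{document}

\title{On Separating Timed Words\\ with Small Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest task in the passive learning of real-time specifications is to accept one timed word and reject another. Ho, Krishna and Madnani showed that timed automata and MITL with past and Pnueli modalities can do this for the same pairs of words. We determine how large the separator must be in the worst case. For words of length $\ell$, formulae need size $\Theta(\ell)$ and deterministic timed automata need $\Theta(\ell)$ locations. Nondeterministic timed automata need $\Theta(\ell^{1/2})$ locations with one or two clocks. With any number of clocks from three to $\sqrt{\ell}$ they need $\ell^{1/4}$ locations, up to a polylogarithmic factor. Automata are diagonal-free, have no silent transitions, and may use arbitrary integer constants. All lower bounds hold over a one-letter alphabet. The upper bounds are self-contained, except that words differing only in their letters, or in which delays are zero, are handled by Bathie's theorem on untimed words.
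\end{abstract}

\section{Introduction}\label{sec:intro}

A passive learner receives positive and negative traces and returns a model that accepts the former and rejects the latter. Such a model is useful when it is much smaller than the data. It is therefore natural to ask what size a learner can promise, given only the length of the traces.

For untimed traces and finite automata, the case of two traces is the \emph{separating words problem}~\cite{GK}. The best upper bound known to us is $O(\ell^{1/4}\log^8\ell)$ states for words of length $\ell$~\cite{Bathie}, and we know of no polynomial lower bound.

Timed traces can differ even when their letters agree. Ho, Krishna and Madnani~\cite{HKM} call two traces with the same letters \emph{propositionally indistinguishable}. They separate such traces through a \emph{pivot}: two positions whose distance in time lies on one side of an integer in the first trace, and on the other side in the second. They conclude that timed automata and Metric Interval Temporal Logic with past and Pnueli modalities (\mitppl{}) separate the same finite samples. Their result does not compare the sizes of the separators. We ask: \emph{how large must an automaton or a formula be to make use of a pivot?}

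\begin{example}\label{ex:small}
Consider two traces over one letter, with timestamps
\[
0,\ 0.4,\ 0.8,\ 1.2,\ 1.6\quad\text{and}\quad 0,\ 0.7,\ 0.8,\ 1.2,\ 1.6 .
\]
The time from the second event to the last is $1.2$ in one and $0.9$ in the other. No other distance crosses an integer. A separating automaton must thus reset a clock at exactly the second event. In a longer trace of this kind, the difficulty is to find that event with few locations.
\end{example}

\para{From pivots to fingerprints}
A nondeterministic automaton can guess the two ends of a pivot. It can then check, modulo small primes, the lengths of the parts into which they cut the trace. We use two clocks to make either end determine the other, so that there are only $O(\ell)$ wrong guesses. A third clock recognises an event between the two ends. This gives four parts, and four primes of size about $\ell^{1/4}$ exclude all wrong guesses. We then show that no automaton with at most $\sqrt\ell$ clocks achieves a smaller exponent.

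\begin{table}[t]
\caption{Worst-case size of a separator for two traces of length at most $\ell$. Automata are measured by their locations.}
\label{tab:main}
\centering
\begin{tabular}{lll}
\toprule
Separator & Clocks & Size\\
\midrule
\mitppl{} formula & -- & $\Theta(\ell)$\\
Deterministic automaton & $k\ge1$ & $\Theta(\ell)$\\
Nondeterministic automaton & $k\in\{1,2\}$ & $\Theta(\ell^{1/2})$\\
Nondeterministic automaton & $3\le k\le\sqrt\ell$ & $\Omega(\ell^{1/4})$,\\
 & & $O(\ell^{1/4}\log^8\ell)$\\
\bottomrule
\end{tabular}
\end{table}

\para{Contributions}
Throughout, automata are diagonal-free and have no silent transitions, and their constants are not counted in their size. A pivot is \emph{proper} if its integer is nonzero, which is automatic when events occur at distinct times.
\begin{enumerate}[leftmargin=*]
\item \textbf{A three-clock construction (Section~\ref{sec:construction}).}
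Two traces with a proper pivot can be separated with three clocks and $O(\ell^{1/4}\log\ell)$ locations (Theorem~\ref{thm:upper}). The remaining pairs reduce to the untimed bound of~\cite{Bathie}.
\item \textbf{Matching lower bounds (Section~\ref{sec:theory}).}
We obtain all the bounds in Table~\ref{tab:main} (Theorem~\ref{thm:main}). The second clock leaves the exponent unchanged, the third halves it, and further clocks up to $\sqrt\ell$ leave it unchanged again. Up to logarithmic factors, the smallest separating formula can be as large as the fourth power of the smallest separating automaton.
\item \textbf{Either orientation (Section~\ref{sec:either}).}
For a fixed number $k\ge3$ of clocks, the exponent remains $1/4$ if the automaton may choose which trace to accept (Theorem~\ref{thm:either}).
\item \textbf{Larger samples (Section~\ref{sec:samples}).}
Take one positive trace and $N$ negative traces, each having a proper pivot with it. For fixed $N$ and a fixed number $k\ge2N+1$ of clocks, the exponent is $N/(2N+2)$ (Theorem~\ref{thm:samples}).
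\end{enumerate}

\para{Outline}
Section~\ref{sec:example} works through the central example and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:construction} and~\ref{sec:theory} prove the upper and lower bounds. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Motivating Example}\label{sec:example}

\para{Setup}
Let $m=2h$ and $\tau=1/(m+\frac12)$. The positive trace is a \emph{metronome}: it has identical events at the times $0,\tau,\dots,2m\tau$. In the negative trace, event $h$ is late by $\frac34\tau$. Example~\ref{ex:small} is the case $h=1$. The only distance that crosses an integer is the one from event $h$ to event $h+m+1$.

\para{What the automaton does}
The automaton guesses an inclusion-minimal stretch of events that lasts more than one time unit. In the positive trace these stretches are $(i,i+m+1)$ for $0\le i<m$. The negative trace has the same ones, except that $i=h$ is missing. The automaton also recognises event $m+1$, which is the first after time $1$. These three events cut the trace into parts of lengths
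\[
i,\qquad m+1-i,\qquad i,\qquad m-1-i .
\]
The automaton compares each length with its value for $i=h$, using a different modulus for each. If the four moduli are pairwise coprime and their product exceeds $h$, then only $i=h$ passes. The four counts happen one after another, so the number of locations is about the \emph{sum} of the moduli.

\para{The resulting sizes}
For $h=5\cdot10^7$, the moduli $83,84,85,89$ suffice, and their cycles have $341$ locations in total. By the results of Section~\ref{sec:theory}, every three-clock separator has at least $71$ locations, and every deterministic separator has more than fifty million.

\section{Preliminaries}\label{sec:prelim}

\para{Timed words and pivots}
We write $[C]$ for $1$ if the condition $C$ holds and for $0$ otherwise.

\begin{definition}[Timed Word]
A \emph{timed word}, or \emph{trace}, of length $\ell$ is a sequence $(0,\sigma_0)(d_1,\sigma_1)\cdots(d_\ell,\sigma_\ell)$. The \emph{delays} $d_i$ are non-negative reals and the letters $\sigma_i$ are sets of atomic propositions. Position $i$ has timestamp $t_i=d_1+\dots+d_i$.
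\end{definition}

The first event occurs at time $0$ because a formula cannot observe an initial delay.

A \emph{threshold} is an interval $J=[0,c]$ with an integer $c\ge0$, or $J=[0,c)$ with an integer $c\ge1$. A \emph{window} is a pair $(i,j)$ with $0\le i\le j\le\ell$, regarded as an interval of positions. It is \emph{$J$-short} if $t_j-t_i\in J$, and \emph{$J$-long} otherwise. The next definition follows~\cite{HKM}, but does not require equal letters.

\begin{definition}[Pivot]
A \emph{pivot} of two traces of equal length is a window $(i,j)$ with a threshold $J$ such that the window is $J$-short in exactly one of the traces. It is \emph{proper} if $J\ne[0,0]$.
\end{definition}

\para{Timed automata}
A \emph{timed automaton}~\cite{AD} has finitely many locations, some initial and some accepting, and finitely many clocks, which start at $0$. A transition reads a letter, tests a guard and resets some clocks. A guard is a conjunction of comparisons between a clock and an integer. There are no silent transitions and no tests of clock differences. The automaton is \emph{deterministic} if it has one initial location and at most one enabled transition for each location, letter and clock valuation. By a \emph{run} we always mean an accepting run.

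\para{Formulae}
We use \mitppl{} with the pointwise semantics of~\cite{HKM}, evaluated at the first event. Its modalities are the timed next, until and since, and the future and past Pnueli modalities. The formula $\Pn_J(\varphi_1,\dots,\varphi_\kappa)$ holds at $i$ if there are positions $i<j_1<\dots<j_\kappa$ such that each $\varphi_n$ holds at $j_n$ and $t_{j_\kappa}-t_i\in J$. The past version is symmetric. The \emph{size} of a formula is the number of nodes in its syntax tree.

\para{Separation}
An automaton or formula \emph{separates} a sample $(\Omega^+,\Omega^-)$ if it accepts every trace in $\Omega^+$ and none in $\Omega^-$. A pair of traces $(\omega^+,\omega^-)$ is \emph{separable} if some timed automaton accepts $\omega^+$ and rejects $\omega^-$. Every clock value is the duration of a window. So a separable pair has different lengths, or different letters at some position, or a pivot.

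\begin{problem}[Separating Timed Words]
For a given class of separators, determine the maximum size of a smallest separator, over all separable pairs of traces of length at most $\ell$.
\end{problem}

Besides Chebyshev's estimates for primes, we use one external result.

\begin{theorem}[{Bathie~\cite[Theorem~1]{Bathie}}]\label{thm:bathie}
For any two distinct words in $\{0,1\}^n$, some complete deterministic finite automaton with $O(n^{1/4}\log^8(2n+2))$ states accepts exactly one of them.
\end{theorem}

\section{The Construction}\label{sec:construction}

We first dispose of the pairs whose difference is not metric.

\begin{lemma}[Pairs without a Proper Pivot]\label{lem:improper}
A separable pair of length at most $\ell$ that has no proper pivot is separated by a deterministic one-clock automaton with $O(\ell^{1/4}\log^8\ell)$ locations.
\end{lemma}
\begin{proof}
If the lengths differ, count the events modulo a prime of size $O(\log\ell)$ that does not divide the difference. Otherwise, at some position either the letters differ or exactly one of the delays is zero. Hence some map from events $(d,\sigma)$ to bits, depending only on $\sigma$ and on $[d=0]$, sends the traces to distinct binary words. A clock that is reset at every event computes this map. Apply Theorem~\ref{thm:bathie}, complementing the finite automaton if necessary.
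\end{proof}

Now fix a positive trace $\omega^+$ and negative traces $\omega^-_1,\dots,\omega^-_N$, all of length $\ell$, such that each pair $(\omega^+,\omega^-_r)$ has a proper pivot. We build a separator in three phases. The main case is $N=1$.

\subsection{Phase 1: Tight Windows and Landmarks}

\begin{definition}[Tight Window]
A window is \emph{tight} if it is inclusion-maximal among the $J$-short windows, or inclusion-minimal among the $J$-long windows. The threshold $J$ and the choice between these two alternatives form its \emph{kind}.
\end{definition}

Distinct tight windows of one kind in one trace are never nested. Thus \emph{either endpoint of a tight window of a given kind determines the other}.

\begin{lemma}[Landmarks]\label{lem:landmark}
For each $r$ there is a tight window $(i_r,j_r)$ of $\omega^+$ that is not a tight window of the same kind in $\omega^-_r$. Let $T_r=\lfloor t_{j_r}\rfloor$, computed in $\omega^+$, and let $g_r$ be the first position of $\omega^+$ with timestamp at least $T_r$. Then $i_r\le g_r\le j_r$.
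\end{lemma}
\begin{proof}
Take a proper pivot. If its window is short in $\omega^+$, extend it to a maximal short window of $\omega^+$; this is still long in $\omega^-_r$. Otherwise shrink it to a minimal long window of $\omega^+$; this is still short in $\omega^-_r$.

Clearly $g_r\le j_r$. If $i_r>0$, then in both cases $(i_r-1,j_r)$ is long in $\omega^+$. Since the pivot is proper, $t_{i_r-1}\le t_{j_r}-1<T_r$. Hence $g_r\ge i_r$.
\end{proof}

We call $g_r$ a \emph{landmark}. Put a \emph{mark} on the first position, one on the last position, and one on each of $i_r,g_r,j_r$ for every $r$. Several marks may share a position. With $M=3N+1$, number the marks $0,\dots,M$ so that their positions satisfy
\[
0=z_0\le z_1\le\dots\le z_M=\ell .
\]
Break ties so that the two end marks come first and last, and the marks of $i_r,g_r,j_r$ come in this order.

\subsection{Phase 2: Modular Fingerprints}

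\begin{definition}[Placement]
A \emph{placement} in a trace $\omega$ of length $\ell$ assigns positions $0=z'_0\le\dots\le z'_M=\ell$ to the marks so that, for every $r$:
\begin{itemize}[leftmargin=*]
\item the marks of $i_r$ and $j_r$ delimit a tight window of $\omega$ of the kind chosen in Lemma~\ref{lem:landmark};
\item the mark of $g_r$ is on the first position of $\omega$ with timestamp at least $T_r$.
\end{itemize}
The placement \emph{passes} the moduli $p_1,\dots,p_M$ if
\[
z'_n-z'_{n-1}\equiv z_n-z_{n-1}\pmod{p_n}\quad(1\le n\le M).
\]
\end{definition}

The sequence $z$ is a placement in $\omega^+$ and passes all moduli. By Lemma~\ref{lem:landmark}, it is not a placement in any $\omega^-_r$.

\begin{lemma}[Implementation]\label{lem:implement}
There is a timed automaton with $2N+1$ clocks and $O_N(p_1+\dots+p_M)$ locations that accepts a trace of length $\ell$ exactly when some placement in it passes $p_1,\dots,p_M$.
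\end{lemma}
\begin{proof}
The automaton guesses the set of marks on each event, and runs the product of the following components.

A finite automaton checks that the marks occur once each and in order, with the end marks on the first and last events. Between marks $n-1$ and $n$ it counts modulo $p_n$ and checks the residue. It has $p_1+\dots+p_M+O(1)$ states.

One clock is never reset. For each $r$, a two-state component checks that this clock is below $T_r$ before the mark of $g_r$, and at least $T_r$ at that mark.

For each $r$, a component with two clocks and $O(1)$ states checks tightness. A window $(i,j)$ is maximal short exactly when it is short and each of $(i-1,j)$ and $(i,j+1)$ is long or leaves the trace. It is minimal long exactly when it is long and both $(i+1,j)$ and $(i,j-1)$ are short. So one clock is reset at $i$ and the other at $i-1$ or $i+1$, and they are tested at $j$ and at a neighbour of $j$. The event preceding a mark is guessed, and the guess is confirmed one step later. Windows consisting of one position are short and need no test.
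\end{proof}

\subsection{Phase 3: Choosing the Moduli}

For a placement $z'$, let $\delta_n=z'_n-z_n$ be the \emph{displacement} of mark $n$. The \emph{jump set} of $z'$ is $S=\{n:\delta_n\ne\delta_{n-1}\}$. The placement passes exactly when $p_n$ divides $\delta_n-\delta_{n-1}$ for every $n\in S$. The landmarks ensure that only few placements have a small jump set. Put
\[
\theta=(\ell+1)^{N/(2N+2)} .
\]

\begin{lemma}[Counting Placements]\label{lem:count}
In each negative trace, every placement has a jump set of size at least $2$, and at most $\theta^{|S|}$ placements have a given jump set $S$.
\end{lemma}
\begin{proof}
The first claim holds because $z'\ne z$ and $\delta_0=\delta_M=0$.

Fix $S$ with $|S|\ge2$. It cuts the sequence of marks into $|S|+1$ \emph{blocks}, on each of which the displacement is constant. Call a block \emph{fixed} if it contains an end mark or the mark of a landmark. The trace determines the displacement of every fixed block.

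Form a graph on the blocks by joining, for each $r$, the block of $i_r$ to the block of $j_r$. Either endpoint of a tight window determines the other. Hence the displacement of one block determines all displacements in its connected component. Let $f$ be the number of components that contain no fixed block. Then at most $(\ell+1)^f$ placements have jump set $S$.

Each of these $f$ components contains the marks of $i_r$ and $j_r$ for some $r$, so $f\le N$. These two marks lie in different blocks, since a block containing both would contain the mark of $g_r$ and be fixed. So at least $2f$ blocks are not fixed. If $f\ge1$, then for such an $r$ the blocks of $i_r$ and $j_r$ separate three distinct fixed blocks: those of the first mark, of $g_r$, and of the last mark. Thus $|S|+1\ge2f+3$.

The resulting inequality $|S|\ge2f+2$ also holds for $f=0$. Since $f/(2f+2)\le N/(2N+2)$, we get $(\ell+1)^f\le\theta^{2f+2}\le\theta^{|S|}$.
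\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose that a trace $\omega^+$ of length $\ell\ge2$ has a proper pivot with each of $N$ negative traces. Then the sample is separated by a timed automaton with $2N+1$ clocks and $O_N(\ell^{N/(2N+2)}\log\ell)$ locations. For $N=1$, three clocks and $O(\ell^{1/4}\log\ell)$ locations suffice.
\end{theorem}
\begin{proof}
Let $P=\lceil6MN\theta\rceil$. Choose $p_1,\dots,p_M$ independently and uniformly from the $(P+1)$st to the $2P$th prime. These primes are $O(P\log P)$ and exceed $(\ell+1)^{1/4}$. For $n$ in a jump set, $\delta_n-\delta_{n-1}$ is a nonzero difference of two numbers in $[0,\ell]$, so at most three of these primes divide it. A placement with jump set $S$ therefore passes with probability at most $(3/P)^{|S|}$.

By Lemma~\ref{lem:count}, the probability that some placement in some negative trace passes is at most
\[
N\sum_{e\ge2}\binom Me\Bigl(\frac{3\theta}P\Bigr)^{e}
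\le N\sum_{e\ge2}(2N)^{-e}\le\frac12 .
\]
Fix moduli for which none passes, and apply Lemma~\ref{lem:implement}.
\end{proof}

The constants of this automaton are bounded by the longest duration of a trace in the sample. With a single clock we have to give up both the landmark and tightness.

\begin{proposition}[One Clock]\label{prop:one}
A pair of length $\ell$ with a pivot is separated by a one-clock automaton with $O(\sqrt\ell)$ locations.
\end{proposition}
\begin{proof}
Let the pivot start at $i$ and have threshold $J$. Call a window $(i',j')$ \emph{right-maximal} if $j'$ is the last position for which it is $J$-short. One clock can check this property. The right-maximal window $(i,j)$ of $\omega^+$ is not right-maximal in $\omega^-$.

The automaton guesses a right-maximal window $(i',j')$. It compares $i'$, $j'-i'$ and $\ell-j'$ with $i$, $j-i$ and $\ell-j$, respectively modulo distinct primes $p_1,p_2,p_3\in(\sqrt\ell,2\sqrt\ell]$. It accepts $\omega^+$.

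In $\omega^-$ there are $\ell+1$ right-maximal windows. For each, the three differences lie in $[-\ell,\ell]$, sum to zero, and are not all zero. If one of them is zero, the other two are $\pm D$ with $D\ne0$. The window then fails, because $D$ has at most one prime divisor above $\sqrt\ell$. If none is zero, the window passes for at most one triple of primes. There are $\Omega(\ell^{3/2}/\log^3\ell)$ triples, so for large $\ell$ some triple rejects $\omega^-$. For bounded $\ell$, count positions exactly.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

We now show that these exponents are optimal. All traces in this section use a single letter, and every window $(i,j)$ with $i<j$ has its duration in $(0,1)$ or in $(1,2)$. At a position $j\ge1$ we accordingly call a clock \emph{young} or \emph{old}. Whether a guard holds there depends only on which clocks are old. A \emph{path} is a sequence of consecutive transitions on this letter, from an initial to an accepting location.

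\subsection{Runs on Metronomes}

Let $m\ge2$ and $\tau=1/(m+\frac12)$. For a set $X\subseteq\{1,\dots,m-1\}$ of \emph{late} events, let $\omega_X$ be the trace of length $2m$ with
\[
t_i=\bigl(i+\tfrac34[i\in X]\bigr)\tau\qquad(0\le i\le2m).
\]
For $i<j$, direct calculation gives
\begin{equation}\label{eq:long}
t_j-t_i>1\iff j>m+i+[i\in X].
\end{equation}

Fix an automaton with $s$ locations and $k$ clocks, and a path $e_0e_1\cdots e_{2m}$. For $1\le i\le m$, its $i$th \emph{column} is the pair $(e_i,e_{m+i})$. The columns form a walk in the product of the transition graph with itself, which has $V=s^2$ vertices.

For a clock $x$, let $\alpha_x$ be the last column whose first transition resets $x$, or $0$ if there is none. Let $\beta_x$ be the first column whose second transition resets $x$, or $\infty$ if there is none. The path \emph{watches} the columns $\alpha_x\ge1$. On $\omega_X$, all clocks are young at positions $1,\dots,m$, and by~\eqref{eq:long},
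\begin{equation}\label{eq:old}
x\text{ is old at }m+i\iff\alpha_x+[\alpha_x\in X]<i\le\beta_x .
\end{equation}
This has the following immediate consequence.

\begin{lemma}[Watching]\label{lem:watch}
A run on $\omega_X$ that watches no column in the symmetric difference of $X$ and $Y$ is also a run on $\omega_Y$.
\end{lemma}

Our aim is thus to move the watched columns. For a run on $\omega_X$, the \emph{special} columns are the $\alpha_x\ge1$, the $\beta_x<\infty$, and the $\alpha_x+1$ with $\alpha_x\in X$. There are at most $3k$ of them, and at most $2k$ if $X=\emptyset$. A \emph{piece} of a walk is a nonempty contiguous part of it, and a \emph{loop} is a piece whose two end vertices coincide. A piece of the walk of columns is \emph{clean} if it contains no special column.

\begin{lemma}[Surgery]\label{lem:surgery}
Take a run on $\omega_X$ and some disjoint clean pieces. Replace each piece by a possibly empty walk that has the same end vertices and uses only columns of that piece. Suppose that the total number of columns is still $m$, and let $\alpha'_x$ be the new index of column $\alpha_x$, with $\alpha'_x=0$ if $\alpha_x=0$. The result is a path that watches exactly the columns $\alpha'_x\ge1$. If $[\alpha'_x\in X]=[\alpha_x\in X]$ for all $x$, it is a run on $\omega_X$.
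\end{lemma}
\begin{proof}
The walk of columns keeps its end vertices. So $e_0$, followed by its first transitions and then by its second transitions, is again a path.

Each special column survives exactly once. Every other new column lies on the same side of each special column as the column from which it was copied. Hence the new values of $\alpha_x$ and $\beta_x$ are the new indices of the old ones, and the values $0$ and $\infty$ are preserved. If $\alpha_x\in X$, the columns $\alpha_x$ and $\alpha_x+1$ remain adjacent. Under the last hypothesis, the right side of~\eqref{eq:old} therefore holds for a new column exactly when it held for its original. So all guards are satisfied.
\end{proof}

For $X=\emptyset$ the last hypothesis always holds. The following lemma lets us keep the total length unchanged.

\begin{lemma}[Shortening]\label{lem:shorten}
Consider a walk in a directed graph with $V$ vertices. Every piece of length $V$ contains a loop. Given $W\ge V$ disjoint pieces of length $2V$ and an integer $1\le b\le V$, repeated deletion of loops within these pieces can shorten the walk by a multiple $\delta$ of $b$ with
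\[
(W-V+1)V\le\delta\le2VW .
\]
\end{lemma}
\begin{proof}
A piece of length $V$ repeats a vertex. Hence a piece of length $2V$ can be reduced to length less than $V$, with a saving between $V$ and $2V$. Choose a maximal family of pieces whose total saving is divisible by $b$. Among any $b$ integers, some nonempty subfamily has a sum divisible by $b$. So the family omits at most $b-1$ pieces.
\end{proof}

\subsection{One Late Event}

In this subsection $m=2h$ and $\ell=4h$. By~\eqref{eq:long}, the pair $(\omega_\emptyset,\omega_{\{h\}})$ has a proper pivot.

\begin{theorem}[Nondeterministic Automata]\label{thm:lower}
If a timed automaton with $s$ locations and $k$ clocks accepts $\omega_\emptyset$ and rejects $\omega_{\{h\}}$, then $\ell<8s^2(s^2+4k)$.
\end{theorem}
\begin{proof}
Suppose that $h\ge2V(V+4k)$, and take a run on $\omega_\emptyset$. The $(2k+1)V$ columns following column $h$ contain a clean piece of length $V$. So there is a clean loop on columns $a+1,\dots,a+b$ with $b\le V$ and $h\le a<h+(2k+1)V$.

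Columns $1,\dots,h$ contain $V+4k$ disjoint pieces of length $2V$, of which at least $V+2k$ are clean. By Lemma~\ref{lem:shorten}, we can shorten the clean ones by a multiple $\delta\ge(2k+1)V$ of $b$. Compensate by inserting $\delta/b$ further copies of the loop.

By Lemma~\ref{lem:surgery}, the result is a run on $\omega_\emptyset$. The copies of the loop occupy columns $a-\delta+1,\dots,a+b$. These columns include $h$, and none of them is watched. By Lemma~\ref{lem:watch}, $\omega_{\{h\}}$ is accepted, a contradiction.
\end{proof}

\begin{proposition}[Deterministic Automata]\label{prop:det}
A deterministic timed automaton that accepts exactly one of $\omega_\emptyset$ and $\omega_{\{h\}}$ has more than $\ell/4$ locations, whatever its number of clocks.
\end{proposition}
\begin{proof}
Suppose that $s\le h$, and take the run on the accepted trace. At positions $1,\dots,m$ all clocks are young, so each transition is determined by its source. Two of $e_1,\dots,e_{s+1}$ have the same source. Hence $e_h=e_{h+b}$ for some $1\le b\le s$. Every clock reset by $e_h$ is reset again by $e_{h+b}$, so column $h$ is not watched. By Lemma~\ref{lem:watch}, both traces are accepted.
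\end{proof}

\begin{proposition}[Formulae]\label{prop:formula}
An \mitppl{} formula that holds on exactly one of $\omega_\emptyset$ and $\omega_{\{h\}}$ has size at least $\ell/4-1$.
\end{proposition}
\begin{proof}
Give next, until and since the cost $1$, and give a Pnueli modality its arity as cost. The \emph{weight} of a formula is the largest total cost along a branch of its syntax tree; it is at most the size. Put $A_w=\{i:w<i<m-w\}$ and $B_w=m+A_w$. We claim that a formula of weight at most $w\le h-2$ has the same value in both traces at every position, and that this value is constant on $A_w$ and constant on $B_w$.

We use structural induction. Atoms and Boolean connectives are immediate. Consider a modality of cost $\kappa$ whose arguments have weight at most $w$, where $w+\kappa\le h-2$. The \emph{future view} from a position has one entry for that position and one for each later position. An entry records the values of the arguments, and whether the time distance is zero, in $(0,1)$ (young) or in $(1,2)$ (old). The \emph{past view} is symmetric. The value of the modality depends only on the relevant view. It is unchanged if a block of at least $\kappa$ equal entries is replaced by another block of at least $\kappa$ copies of that entry.

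Let $X\in\{\emptyset,\{h\}\}$, $i\in A_{w+\kappa}$ and $\varepsilon=[i\in X]$. After its first entry, the future view from $i$ in $\omega_X$ consists of:
\begin{itemize}[leftmargin=*]
\item $m-w-1-i$ young entries from $A_w$;
\item the positions $m-w,\dots,m+w$, all young;
\item $i+\varepsilon-w$ young entries from $B_w$;
\item $m-w-1-i-\varepsilon$ old entries from $B_w$;
\item the positions $2m-w,\dots,2m$, all old.
\end{itemize}
The three counts are at least $\kappa$; when $\varepsilon=1$ this uses $i=h$.

Now let $\varepsilon=[i-1\in X]$. The past view from $m+i$ has the mirrored form. It has $i-w-1$ young entries from $B_w$, then $m-w-i+\varepsilon$ young and $i-w-1-\varepsilon$ old entries from $A_w$. The positions $m+w,\dots,m-w$ are young and the positions $w,\dots,0$ are old. Again the three counts are at least $\kappa$.

After their first entries, the past view from $i$ and the future view from $m+i$ each consist of at least $\kappa$ equal young entries and a young tail that does not depend on $i$ or $X$.

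So on each of $A_{w+\kappa}$ and $B_{w+\kappa}$ the modality takes a single value, common to both traces. By~\eqref{eq:long}, the only views that differ between the traces are those from $h\in A_{w+\kappa}$ and from $m+h+1\in B_{w+\kappa}$. This proves the claim. A separating formula therefore has weight at least $h-1$.
\end{proof}

\subsection{Two Clocks}

To defeat two clocks, we place a burst of events before the metronome. Let $\eta^+$ be the trace of length $\ell=3m$ with
\[
t_i=\begin{cases}\frac{i}{4m}\,\tau&(0\le i\le m),\\[2pt]
(i-m+\frac14)\,\tau&(m\le i\le3m).\end{cases}
\]
For $i<j$, we have $t_j-t_i>1$ exactly when $j>m+\max(i,m)$. Obtain $\eta^-$ by delaying event $m$ by $\frac34\tau$. The only window whose duration crosses an integer is $(m,2m+1)$, and it gives a proper pivot.

One clock has to be reset at event $m$. The other can prevent this reset from sliding left into the burst, or from sliding right along the metronome. We show that it cannot prevent both.

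\begin{theorem}[Two Clocks]\label{thm:two}
If a timed automaton with $s$ locations and at most two clocks accepts $\eta^+$ and rejects $\eta^-$, then $\ell<24s^2$.
\end{theorem}
\begin{proof}
We may assume that there are exactly two clocks. Suppose that $m\ge8s^2$. In this proof we work in the transition graph itself, and use Lemma~\ref{lem:shorten} with $V=s$.

For a path $e_0\cdots e_{3m}$ and a clock $z$, let $\alpha_z$ now be the last position in $1,\dots,2m$ that resets $z$, or $0$ if there is none. Let $\beta_z$ be the first position after $2m$ that resets $z$, or $\infty$ if there is none. On $\eta^+$,
\begin{equation}\label{eq:burst}
z\text{ is old at }j\iff m+\max(\alpha_z,m)<j\le\beta_z .
\end{equation}
A run on $\eta^+$ in which neither clock has $\alpha_z=m$ never measures the window $(m,2m+1)$, so it is also a run on $\eta^-$. Hence no such run exists. Take a run on $\eta^+$, and name the clocks $x,y$ so that $\alpha_x=m$.

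\emph{Case 1: $\alpha_y\le m$ or $\alpha_y>m+s$.}
Positions $m+1,\dots,m+s$ contain a loop, of length $b\le s$. Positions $1,\dots,m-1$ contain $s$ disjoint pieces of length $2s$. Shorten these by a positive multiple of $b$, and repeat the loop to restore the length. The positions after $m+s$ are unaffected. A clock with $\alpha_z>m+s$ keeps this value, and a clock with $\alpha_z\le m$ now has $\alpha_z<m$. So~\eqref{eq:burst} is unchanged, and all clocks are young at the modified positions. We obtain a run in which neither clock has $\alpha_z=m$, a contradiction.

\emph{Case 2: $m<\alpha_y\le m+s$.}
Positions $1,\dots,m-1$ contain a loop of length $b\le s$. Since $m-s-1\ge2s(s+2)$, positions $2m+s+2,\dots,3m$ contain $s$ disjoint pieces of length $2s$ that avoid $\beta_x$ and $\beta_y$. Shorten these by a multiple $\delta$ of $b$ with $0<\delta\le2s^2$, and repeat the loop to restore the length. The transitions at positions $m,\dots,2m+s+1$ move right by $\delta$.

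Let $z$ be either clock. Its reset at $\alpha_z$ moves to $\alpha'_z=\alpha_z+\delta\le2m$. Its next reset, if there is one, moves from $\beta_z$ to some $\beta'_z>2m$; otherwise put $\beta'_z=\infty$. So $\alpha'_z$ and $\beta'_z$ are the new values of $\alpha_z$ and $\beta_z$. The transition at $m+\alpha_z$ moves to $m+\alpha'_z$. Hence a transition of the new path lies in $(m+\alpha'_z,\beta'_z]$ exactly when its original lies in $(m+\alpha_z,\beta_z]$. By~\eqref{eq:burst}, the new path is a run. It has $\alpha'_x,\alpha'_y>m$, again a contradiction.
\end{proof}

We can now establish Table~\ref{tab:main}.

\begin{theorem}[Separating Timed Words]\label{thm:main}
Over separable pairs of traces of length at most $\ell$, the worst-case size of a smallest separator is:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Theta(\ell)$ for \mitppl{} formulae;
\item $\Theta(\ell)$ locations for deterministic timed automata with $k\ge1$ clocks;
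\item $\Theta(\sqrt\ell)$ locations for timed automata with one clock, and also with two clocks;
\item $\Omega(\ell^{1/4})$ and $O(\ell^{1/4}\log^8\ell)$ locations for timed automata with $k$ clocks, uniformly for $3\le k\le\sqrt\ell$.
\end{enumerate}
The lower bounds hold for one-letter traces with distinct timestamps and duration below $2$. For pairs with a proper pivot, the upper bound in (d) is $O(\ell^{1/4}\log\ell)$.
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:formula}, Proposition~\ref{prop:det}, Theorem~\ref{thm:two} and Theorem~\ref{thm:lower}, respectively.

For the upper bound in (a), different lengths or letters are detected by a formula $\nx^i\true$ or $\nx^ip$. A pivot $(i,j)$ with threshold $J$ is detected by $\nx^i\Pn_J(\true,\dots,\true)$ with $j-i$ arguments, or by a timed next in place of $\Pn_J$ when $j=i+1$. Negate the formula if necessary. For (b), count positions exactly, and test the length, the letter or the pivot directly. For (c) and (d), combine Lemma~\ref{lem:improper} with Proposition~\ref{prop:one} and Theorem~\ref{thm:upper}, respectively.
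\end{proof}

\subsection{Either Orientation}\label{sec:either}

Theorem~\ref{thm:lower} depends on which trace is positive, since an automaton can simply guess a late event. If the number of clocks is fixed, we can remove this asymmetry by making many other events late as well.

\begin{theorem}[Either Orientation]\label{thm:either}
Let $k\ge1$ and $\ell=4h$. There are two one-letter traces of length $\ell$, with a proper pivot, such that every $k$-clock automaton with $s$ locations that accepts exactly one of them satisfies
\[
s^4=\Omega\bigl(\ell/(2^kk^4\log\ell)\bigr).
\]
\end{theorem}
\begin{proof}
Let $m=2h$ and $R=k+\lceil2^kk^2(k+1)\ln(2m)\rceil$. A \emph{request} is a triple $(Z,Z',d)$ with $Z'\subseteq Z\subseteq\{1,\dots,m-1\}$, $1\le|Z|\le k$, and an integer $d\ge1$ such that $Rd<\min Z$. A set $X$ \emph{serves} the request if, for some $u\in\{1,\dots,R\}$,
\[
h\notin Z-ud\quad\text{and}\quad X\cap(Z-ud)=Z'-ud .
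\]
At most $k$ of the $R$ translates $Z-ud$ contain $h$. Each translate meets at most $k^2$ translates, itself included. So at least $(R-k)/k^2$ translates avoid $h$ and are pairwise disjoint. A uniformly random $X\subseteq\{1,\dots,m-1\}$ therefore fails to serve a given request with probability at most
\[
\exp\bigl(-2^{-k}(R-k)/k^2\bigr)\le(2m)^{-k-1}.
\]
There are at most $(2m)^km$ requests, so some $X$ serves them all. We take the traces $\omega_{X\setminus\{h\}}$ and $\omega_{X\cup\{h\}}$, which have a proper pivot by~\eqref{eq:long}.

Let $V=s^2$ and $B=2(R+1)V^2$, and suppose that $(3k+1)B<h$. Take a run on the accepted trace $\omega_Y$. It has clean pieces $\pi$ and $\pi'$ of length $B$, within columns $1,\dots,h-1$ and $h+1,\dots,m-1$ respectively. The piece $\pi'$ contains a loop of length $b'\le V$.

Cut $\pi$ into $(R+1)V$ pieces of length $2V$. The first contains a loop of length $b\le V$. By Lemma~\ref{lem:shorten}, the others can be shortened by a multiple of $b$ that is at least $RV^2$. Put $d=bb'\le V^2$. By also repeating the two loops, we can shorten $\pi$ by exactly $ud$ and lengthen $\pi'$ by exactly $ud$, for any $u\in\{1,\dots,R\}$.

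Let $Z$ be the set of watched columns between $\pi$ and $\pi'$. By Lemma~\ref{lem:watch}, it contains $h$. Since $\min Z>B>Rd$, the triple $(Z,Z\cap Y,d)$ is a request. Perform the surgery with a value of $u$ that serves it. This moves $Z$ to $Z-ud$ and leaves the other watched columns in place. Each watched column is late afterwards exactly when it was late before. By Lemma~\ref{lem:surgery} we obtain a run on $\omega_Y$, and it does not watch $h$. So both traces are accepted, a contradiction.

Hence $2(3k+1)(R+1)s^4\ge h$, which gives the bound.
\end{proof}

\subsection{Larger Samples}\label{sec:samples}

Finally, the exponent in Theorem~\ref{thm:upper} is optimal for every fixed $N$.

\begin{theorem}[Several Negative Traces]\label{thm:samples}
Fix $N\ge1$ and $k\ge2N+1$. Consider samples with one positive trace of length at most $\ell$, and $N$ negative traces that each have a proper pivot with it. The worst-case number of locations of a smallest $k$-clock separator is $\Omega(\ell^{N/(2N+2)})$ and $O(\ell^{N/(2N+2)}\log\ell)$.
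\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $m=(N+1)L$. Take $\omega_\emptyset$ as the positive trace and $\omega_{\{L\}},\omega_{\{2L\}},\dots,\omega_{\{NL\}}$ as the negative traces. Suppose that a separator has
\[
V=s^2\le\frac1{9(N+1)}\Bigl(\frac m{k+1}\Bigr)^{N/(N+1)} .
\]
Put $\gamma=(m(k+1)^N)^{1/(N+1)}$. Our assumption implies $m\ge k+1$, hence $\gamma\ge k+1$. It also implies $L/(3V)\ge3\gamma$.

Take a run on $\omega_\emptyset$. For $0\le r\le N$, let \emph{segment} $r$ consist of columns $rL+1,\dots,(r+1)L$. The first third of each segment contains at least $\lfloor L/(3V)\rfloor-2k$ disjoint clean loops. Let $E_r\subseteq[0,L/3]$ be the set of partial sums of their lengths, including $0$. Then $|E_r|>3\gamma-2k>\gamma$.

For $r<N$, call a positive integer $\lambda$ \emph{forbidden} if column $(r+1)L-\lambda$ is watched. At most $k$ integers are forbidden. Scanning $E_r$ upwards, we greedily select $E'_r\subseteq E_r$ with no forbidden difference and $|E'_r|\ge|E_r|/(k+1)$. Put $E'_N=E_N$.

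The product $E'_0\times\dots\times E'_N$ has more than $\gamma^{N+1}/(k+1)^N=m$ elements, and their coordinate sums are integers in $[0,m/3]$. So two distinct elements have the same sum. Let $(\lambda_0,\dots,\lambda_N)$ be their difference, with the sign chosen so that the first nonzero entry $\lambda_r$ is positive. The entries sum to zero, so $r<N$.

Each $|\lambda_n|$ is the total length of some of the chosen loops in segment $n$. Double these loops if $\lambda_n>0$, and delete them if $\lambda_n<0$. By Lemma~\ref{lem:surgery}, the result is a run on $\omega_\emptyset$. The old column $(r+1)L-\lambda_r$ lies in segment $r$ after all its chosen loops, so it becomes column $(r+1)L$. It is not watched, because $\lambda_r$ is not forbidden. By Lemma~\ref{lem:watch}, the negative trace $\omega_{\{(r+1)L\}}$ is accepted, a contradiction.
\end{proof}

\section{Related Work}\label{sec:related}

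\subsection{Separating Untimed Words}

Goral\v{c}\'{\i}k and Koubek~\cite{GK} posed the problem for finite automata. Up to logarithmic factors, the upper bound was lowered to $\ell^{2/5}$ by Robson~\cite{Robson}, to $\ell^{1/3}$ by Chase~\cite{Chase}, and to $\ell^{1/4}$ by Bathie~\cite{Bathie}. Superpolylogarithmic lower bounds have appeared recently; see~\cite{Super} and the references there.

Demaine, Eisenstat, Shallit and Wilson~\cite{DESW} study nondeterministic separation with a prescribed positive word, which is also our convention. Counting positions modulo primes is standard throughout this literature. The idea of pumping one part of a word up and another part down, at constant total length, underlies the lower bounds of~\cite{DESW}.

\subsection{Learning and Separating Timed Behaviours}

\para{Learning}
The closest work is~\cite{HKM}, from which we take pivots and the use of Pnueli modalities to express them. Pivots in turn rest on Waga's simple elementary languages~\cite{Waga}. Solver-based methods search for small timed automata~\cite{Tappler}, metric temporal formulae~\cite{Raha} or timed regular expressions~\cite{Wang} that fit a given sample.

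\para{Separation}
Clemente, Lasota and Pi\'orkowski~\cite{CLP} study the decidability of separating two timed \emph{languages} by a deterministic timed automaton. Traces with many pairs of events about one time unit apart go back to Alur and Dill's example of a timed automaton that cannot be complemented~\cite{AD}. Lemma~\ref{lem:watch} is a form of the familiar observation that a clock can follow only one such pair.

\para{Comparison to our approach}
We are not aware of earlier worst-case bounds on timed automata that separate two timed words. The untimed lower bounds carry over by setting all delays to zero, but those known to us are below every positive power of $\ell$. The untimed upper bounds concern deterministic automata, and Proposition~\ref{prop:det} shows that they do not extend to deterministic timed automata. Our exponent $1/4$ arises independently of the one in Theorem~\ref{thm:bathie}, which we use only in Lemma~\ref{lem:improper}. By Theorem~\ref{thm:lower}, further progress on untimed words cannot lower it.

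\section{Conclusion and Future Work}\label{sec:conclusion}

Formulae, deterministic timed automata and nondeterministic timed automata separate the same pairs of traces, at polynomially different costs. The worst-case exponent is $1$ for the first two. For nondeterministic automata it is $1/2$ with one or two clocks, and $1/4$ with three to $\sqrt\ell$ clocks.

Three questions remain. The first is whether the logarithmic factor in Theorem~\ref{thm:upper} is necessary. The second concerns constants: our landmarks compare absolute time with an integer that may be as large as the duration of the trace, and we do not know the optimal size when constants may not exceed that of the pivot. The third concerns the choice of orientation. Theorem~\ref{thm:either} gives the exponent $1/4$ for $o(\log\ell)$ clocks, and it is open whether more clocks lower the exponent when the automaton may choose which trace to accept.

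\begin{thebibliography}{99}

\bibitem{HKM}
H.-M. Ho, S.~N. Krishna, and K.~Madnani, ``On synthesis of metric interval temporal logics,'' arXiv:2609.01032, 2026.

\bibitem{GK}
P.~Goral\v{c}\'{\i}k and V.~Koubek, ``On discerning words by automata,'' in \emph{Proc. ICALP}, LNCS 226, 1986, pp. 116--122.

\bibitem{Bathie}
G.~Bathie, ``Separating words with $O(n^{1/4+o(1)})$ states,'' arXiv:2612.13417, 2026.

\bibitem{AD}
R.~Alur and D.~L. Dill, ``A theory of timed automata,'' \emph{Theoret. Comput. Sci.}, vol. 126, pp. 183--235, 1994.

\bibitem{Robson}
J.~M. Robson, ``Separating strings with small automata,'' \emph{Inform. Process. Lett.}, vol.~30, pp. 209--214, 1989.

\bibitem{Chase}
Z.~Chase, ``A new upper bound for separating words,'' arXiv:2007.12097, 2020.

\bibitem{Super}
``Superpolylogarithmic lower bound for the separating words problem,'' arXiv:2612.21244, 2026.

\bibitem{DESW}
E.~D. Demaine, S.~Eisenstat, J.~Shallit, and D.~A. Wilson, ``Remarks on separating words,'' in \emph{Proc. DCFS}, LNCS 6808, 2011, pp. 147--157.

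\bibitem{Waga}
M.~Waga, ``Active learning of deterministic timed automata with Myhill--Nerode style characterization,'' in \emph{Proc. CAV}, 2023.

\bibitem{Tappler}
M.~Tappler, B.~K. Aichernig, and F.~Lorber, ``Timed automata learning via SMT solving,'' in \emph{Proc. NASA Formal Methods}, 2022.

\bibitem{Raha}
R.~Raha, R.~Roy, N.~Fijalkow, D.~Neider, and G.~A. P\'erez, ``Synthesizing efficiently monitorable formulas in metric temporal logic,'' in \emph{Proc. VMCAI}, 2024.

\bibitem{Wang}
Z.~Wang \emph{et al.}, ``On synthesis of timed regular expressions,'' in \emph{Proc. RTSS}, 2025.

\bibitem{CLP}
L.~Clemente, S.~Lasota, and R.~Pi\'orkowski, ``Timed games and deterministic separability,'' in \emph{Proc. ICALP}, 2020; arXiv:2004.12868.

\end{thebibliography}

\end{document}
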